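# Which Residual Mappings Preserve Coverage in Online Conformal Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods that respond to the size of a miss often divide it by a scale learned from earlier residuals. The ε-HQ-DCOCI framework, for example, uses a sliding-window maximum. We ask which scale statistics can play this role without losing distribution-free coverage. For a hybrid threshold update, we show that the worst-case long-run coverage is determined exactly by the best constant in a cyclic inequality, and that coverage is preserved precisely when this constant is one. For the m-th largest of W misses, the constant is m/W. For weighted power means, coverage is preserved up to a critical order, governed by the largest shape of a gamma law whose moment generating function dominates that of the weights. The two quantities are equal for log-convex weights. Once capped at one, they agree within a universal factor for all nonincreasing weights. In particular, some positive order preserves coverage if and only if the weights decay exponentially. For sliding windows, order 1/3 works at every length. The critical exponents in this case were listed as unknown by Sadov, and the best lower bound we know of for lengths above two was zero.

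## 1 Introduction

Online conformal inference (OCI) raises a threshold after each miss and lowers it after each covered round. When the two steps have ratio $(1-\alpha):\alpha$, long-run coverage is $1-\alpha$ on every bounded score sequence (Gibbs & Candès, 2021; Angelopoulos et al., 2023).

Recent methods also use the size of the error. The ε-HQ-DCOCI framework (Anonymous, 2026) mixes the quantile loss with a bounded quadratic loss. Its *adaptive residual mapping* rescales each residual by the most extreme recent residual of the same sign. A large miss therefore has two effects: it produces a large step now, and it shrinks the steps taken on later misses. Coverage depends on which effect wins.

This raises three design questions. (1) *Choice of statistic*: would a median, mean, or root mean square do better than the maximum? (2) *Choice of memory*: does it matter how old misses are forgotten? (3) *Attenuation*: how strongly can the response to outliers be damped? We answer all three by reducing coverage to cyclic inequalities of Shapiro type. Our contributions are the following.

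- We obtain an exact formula for the worst-case coverage of a residual-mapped hybrid update, with or without momentum calibration.
- We evaluate it for every order statistic, and show that outlier responses can be damped to logarithmic growth but no further.
- We determine the largest power-mean order that preserves coverage for all log-convex memories. For all nonincreasing memories, we determine this order, capped at one, within a universal factor.
- We prove that order 1/3 preserves coverage for every sliding window. Equivalently, for all $N$ and $W$ and all positive $y_1,\dots,y_N$ with cyclic indices,

$$\sum_{n=1}^N\Big(\frac{y_n}{y_{n+1}+\dots+y_{n+W}}\Big)^3\ge\frac{N}{W^3}.$$

Section 2 gives background, Section 3 introduces the cyclic gain, and Section 4 specifies the update. Section 5 states the main theorems, Section 6 evaluates them numerically, and Section 7 concludes. Proofs are in the appendices.

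## 2 Background

### 2.1 Problem Setup

At round $t$ the learner chooses a threshold $q_t$ and then observes a score $s_t\ge0$. The round is a *miss* if the residual $z_t=s_t-q_t$ is positive. Fix $\alpha\in(0,1)$ and define

$$\hat C_T=\frac1T\sum_{t=1}^T\mathbf 1\{s_t\le q_t\},\qquad \underline{\mathrm{Cov}}=\inf\,\liminf_{T\to\infty}\hat C_T,$$

where the infimum is over all bounded nonnegative score sequences. An algorithm *preserves coverage* if $\underline{\mathrm{Cov}}\ge1-\alpha$.

### 2.2 Online Conformal Inference

Wu et al. (2025) add an error-dependent term to the binary update. Du et al. (2026) divide the error by the range of recent scores. Their analysis replaces that range by a constant and leaves an additive coverage bias. Anonymous (2026, Corollary 5.4) also obtains an additive bias, assuming bounded conditional densities. These bounds do not distinguish good scale statistics from bad ones.

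### 2.3 Related Cyclic Inequalities

Consider the least possible cyclic average of a term divided by the order-$p$ power mean of the next $W$ terms. For $p=1$ and $W=2$, it is Drinfeld's (1971) constant $0.989\ldots$. For $p=1$ and $W\to\infty$, it decreases to $\log2$ (Sadov, 2016; Sheremet, 2026).

Sadov (2022, Section 3) surveys the other orders. The constant is $1/W$ for the maximum and $1$ for $p\le0$. His Remark 3.4 records that the largest $p$ with constant one is unknown, and that Diananda proved it to be at least $(\sqrt5-1)/2$ when $W=2$. We know of no earlier positive lower bound for $W\ge3$, and no characterization for general weights.

Our proofs pass through growth rates of periodic renewal equations. Clairambault et al. (2007) bound such rates from below by geometric averaging. We need bounds from above.

## 3 Cyclic Gain of a Residual Mapping

### 3.1 Definition

Let $x_n>0$ be the size of the $n$-th miss. A *memory* is a nonincreasing probability vector $w=(w_j)_{j\ge1}$ with finite mean $\mu$. Let $J$ have law $w$, and put $\phi(v)=\mathbb E e^{vJ}$. We consider two families of scale statistics:

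$$M_n=m\text{-th largest of }x_{n-1},\dots,x_{n-W},\qquad\text{or}\qquad M_n=\Big(\sum_{j\ge1}w_jx_{n-j}^p\Big)^{1/p},\quad p>0. \tag{1}$$

The mapped residual is $\rho_n=x_n/M_n$. A *feedback* is a continuous function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi(1)=1$. Unless stated otherwise, $\psi(\rho)=\rho$, the gradient of a quadratic loss. Writing $\langle\cdot\rangle$ for the average over a period, the *cyclic gain* is

$$B=\inf\{\langle\psi(\rho_n)\rangle:\ x\text{ positive and periodic}\}\in[0,1]. \tag{2}$$

We call a statistic *safe* if $B=1$. For power means we write $B_p(w)$ and define the *critical order*

$$p^\star(w)=\sup\{p>0:B_p(w)=1\},\qquad\sup\emptyset=0.$$

Power means are continuous and nondecreasing in $p$, so an order $p>0$ is safe exactly when $p\le p^\star(w)$. Larger orders take smaller steps on the same misses. Thus $p^\star$ is the least conservative safe order.

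### 3.2 Mathematical Properties

**Theorem 3.1 (Order Statistics).** *For $1\le m\le W$, the $m$-th largest of the last $W$ misses has cyclic gain $B=m/W$.*

**Theorem 3.2 (Attenuated Feedback).** *If $\psi(\rho)=o(\log\rho)$ as $\rho\to\infty$, then $B=0$ for every statistic in (1).*

Theorem 3.1 extends the known case $m=1$ and shows that the minimum is the only safe order statistic. Theorem 3.2 applies to every bounded or clipped feedback. Corollary 5.5 will show that its logarithmic threshold is sharp. Both proofs are in Appendix A.

## 4 Residual-Mapped Online Conformal Inference

### 4.1 Threshold Update

Fix learning rates $\eta>0$ and $\eta'\ge0$, a mixing coefficient $\tau\in(0,1)$, a floor $\varepsilon>0$, and $\hat q_1\ge0$. Initialize $x_n=x_0\ge\varepsilon$ for $n\le0$.

**Base Calibration.** If round $t$ is the $n$-th miss, record $x_n=\max(z_t,\varepsilon)$. Update

$$\hat q_{t+1}=\hat q_t+\begin{cases}\eta(1-\alpha)\big[\tau+(1-\tau)\psi(\rho_n)\big],&\text{at the $n$-th miss},\\-\eta\alpha c_t,&z_t\le0.\end{cases} \tag{3}$$

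The gain $c_t\in[\tau,1]$ may be any function of the observations that equals one when the current covered residual equals the previous $W$ covered residuals. This allows both the plain quantile step and a hybrid step with clipped maximum scaling.

**Momentum Calibration.** Play $q_t=\hat q_t-\eta'\nu_t$, where $\nu_t\in[-1,1]$ is any function of the past, such as an average of gradient signs.

### 4.2 Relation to ε-HQ-DCOCI

Update (3) keeps the hybrid gradient, the sign-dependent mapping, and the momentum step of Anonymous (2026). It is normalized so that a miss of the reference size receives the ordinary quantile step. Its window counts misses instead of rounds, and it omits the insensitive zone and the projection. Our results therefore isolate the effect of the mapping. They are not numerical claims about that paper's full algorithm.

## 5 Theoretical Analysis

We first determine which power means are safe and then convert the cyclic gain into coverage.

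### 5.1 Critical Order Analysis

Define the *gamma shape* $\sigma(w)$ as the supremum of all $p>0$ such that

$$\phi(v)\le(1-v\mu/p)^{-p}\qquad\text{for every real }v<p/\mu, \tag{4}$$

with $\sigma(w)=0$ if there is none. The right side is the moment generating function of the gamma law with shape $p$ and mean $\mu$. It is nonincreasing in $p$, so (4) holds whenever $0<p<\sigma(w)$. A memory is *log-convex* if all its weights are positive and $w_j^2\le w_{j-1}w_{j+1}$ for $j\ge2$.

**Theorem 5.1 (Critical Order).** *Every memory satisfies*

$$\frac{\min\{1,\sigma(w)\}}{171}\le p^\star(w)\le\sigma(w).$$

*If $w$ is log-convex, then $p^\star(w)=\sigma(w)$.*

Theorem 5.1 replaces an infimum over sequences of every length by a test in one real variable. The exact case includes all mixtures of exponential memories with finite mean.

**Corollary 5.2 (Forgetting Rate).**

1. *If $\phi(v)<\infty$ for some $v>0$, then $p^\star(w)>0$. Otherwise $B_p(w)=0$ for every $p>0$.*
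2. *For the exponential memory $w_j=(1-\beta)\beta^{j-1}$ with $0<\beta<1$,*

$$p^\star(w)=\frac{\log(1/\beta)}{1-\beta}>1.$$

Sliding windows are not log-convex, but they admit a much better constant than $1/171$.

**Theorem 5.3 (Sliding Windows).** *Let $w$ be uniform on $\{1,\dots,W\}$ and let $p=1/3$. Every positive sequence of period $N$ satisfies*

$$\prod_{n=1}^N\frac{W+\rho_n}{W+1}\ge1. \tag{5}$$

*Consequently $p^\star(w)\ge1/3$ for every $W$. Moreover, $\limsup_{W\to\infty}p^\star(w)<0.798$, although $\sigma(w)\ge1$.*

The last assertion shows that equality in Theorem 5.1 does not extend to all memories. The proofs are in Appendices B.1–B.5.

### 5.2 Coverage Validity Analysis

**Theorem 5.4 (Exact Worst-Case Coverage).** *For every statistic in (1), every feedback, and all parameter choices in Section 4.1,*

$$\underline{\mathrm{Cov}}=\frac{(1-\alpha)g}{\alpha+(1-\alpha)g},\qquad g=\tau+(1-\tau)B. \tag{6}$$

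*In particular, coverage is preserved if and only if $B=1$.*

**Corollary 5.5 (Finite-Sample Coverage).** *Use either an exponential memory with $p=1$ and $K=\mu$, or a sliding window with $p=1/3$ and $K=W+1$. Suppose that*

$$\psi(\rho)\ge1+K\log\Big(1+\frac{\rho-1}{K}\Big). \tag{7}$$

*Then, for all scores in $[0,R]$ and all $T$,*

$$\hat C_T\ge1-\alpha-\frac1T\Big(1+\frac{R+\eta'}{\eta}+\mu\log\frac{x_0}{\varepsilon}\Big).$$

Theorem 5.4 shows that neither a small learning rate nor momentum repairs an unsafe mapping. Condition (7) holds for $\psi(\rho)=\rho$. It also holds for the positive part of its own right side, which grows only logarithmically. The proofs are in Appendices B.6 and B.7.

## 6 Numerical Analysis

Table 1 evaluates (6) at $\alpha=0.1$ and $\tau=0.1$, one of the mixing coefficients recommended by Anonymous (2026). The entries come from formulas; no experiments were run. They are infima, and approaching them can require miss sizes that span many orders of magnitude.

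**Table 1:** Worst-case coverage at a 90% target.

| Mapping | $B$ | Cov (%) |
|---|---|---|
| Any statistic, bounded feedback | 0 | 47.4 |
| Any order $p>0$, $w_j\propto j^{-3}$ | 0 | 47.4 |
| Maximum, $W=100$ | 0.01 | 49.5 |
| Exponential root mean square, $\beta=0.99$ | 0.124 | 65.6 |
| Median ($m=50$), $W=100$ | 0.5 | 83.2 |
| Sliding arithmetic mean, $W\to\infty$ | $\log2$ | 86.7 |
| Sliding mean of order $1/3$, any $W$ | **1** | **90.0** |
| Exponential arithmetic mean, any $\beta$ | **1** | **90.0** |

**Results and Analysis.** The $\log2$ row uses the results cited in Section 2.3, and the root-mean-square row is derived in Appendix B.4. The arithmetic mean loses coverage with a long sliding window but preserves it with exponential forgetting, however long the memory.

## 7 Conclusion

The worst-case coverage of a residual mapping is determined by its cyclic gain. Among order statistics only the minimum is safe, and among power means safety is governed by the gamma shape of the memory. The guarantees are lower bounds on coverage and do not control interval width. The factor 171 is not optimized, and the exact critical order of long sliding windows remains open between $1/3$ and $0.798$.

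## References

- A. N. Angelopoulos, E. J. Candès, and R. J. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.
- Anonymous. Dual-calibrated online conformal inference with hybrid quantile loss. Submitted to ICLR 2027, 2026.
- R. M. Burton and E. Waymire. A sufficient condition for association of a renewal process. *Ann. Probab.*, 14, 1986.
- J. Clairambault, S. Gaubert, and B. Perthame. An inequality for the Perron and Floquet eigenvalues of monotone differential systems and age structured equations. arXiv:0704.3820, 2007.
- V. G. Drinfeld. A cyclic inequality. *Math. Notes*, 9:68–71, 1971.
- S. Du, L. Luo, and U. Aickelin. Dynamic dual-feedback conformal inference for time series forecasting. arXiv:2610.26987, 2026.
- C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 22, 1971.
- I. Gibbs and E. J. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
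- J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.*, 12, 1961.
- G. G. Lorentz. An inequality for rearrangements. *Amer. Math. Monthly*, 60, 1953.
- P. Michel, S. Mischler, and B. Perthame. General relative entropy inequality: an illustration on growth models. *J. Math. Pures Appl.*, 84, 2005.
- S. Sadov. Lower bound for cyclic sums of Diananda type. *Arch. Math.*, 106:135–144, 2016.
- S. Sadov. Beyond Shapiro's problem: from cyclic sums to "graphic" sums. arXiv:2212.05968, 2022.
- D. Sheremet. The sharp Sadov constant and local spectral stability for Shapiro–Diananda cyclic sums. arXiv:2606.05504, 2026.
- J. Wu, D. Hu, Y. Bao, S.-T. Xia, and C. Zou. Error-quantified conformal inference for time series. *ICLR*, 2025.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

For the upper bound, take period $W$, with $m$ entries equal to $1$ and the others equal to $\delta<1$. Then $M_n=1$, and $\langle\rho_n\rangle\to m/W$ as $\delta\to0$.

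For the lower bound, the known argument for the maximum applies AM–GM along one path (Sadov, 2022, Section 6). We find $m$ disjoint paths. Fix a positive periodic $x$ and $L\ge W$. Form a directed graph on $\{1-W,\dots,L\}$. Each $n\ge1$ has arcs to $m$ indices in $\{n-W,\dots,n-1\}$ carrying the $m$ largest values, with ties broken arbitrarily.

After any $m-1$ vertices are deleted, one of the last $W$ vertices survives, and each surviving $n\ge1$ has a surviving out-neighbor. Hence a path still joins the last $W$ vertices to the nonpositive ones. By Menger's theorem there are $m$ vertex-disjoint such paths. Each has at least $(L-W+1)/W$ arcs.

On an arc $n\to n'$ we have $\rho_n\ge x_n/x_{n'}\ge1+\log(x_n/x_{n'})$. The logarithms telescope along each path, so

$$\sum_{n=1}^L\rho_n\ge m\Big(\frac{L-W+1}{W}-\log\frac{\max x}{\min x}\Big).$$

Divide by $L$ and let $L\to\infty$. ∎

### A.2 Proof of Theorem 3.2

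Every statistic in (1) satisfies $M_n\ge c\min(x_{n-1},\dots,x_{n-W})$ for some $c>0$ and some $W$. For a power mean, take $W=1$ and $c=w_1^{1/p}$.

Let $x_n=\delta^n$ for $1\le n\le N$, with $0<\delta<1$, and extend periodically. Then $\rho_n\le\delta/c$ for $W<n\le N$, and $\rho_n\le\delta^{-N}/c$ always. The running maximum $\bar\psi(\rho)=\max_{[0,\rho]}\psi$ is also $o(\log\rho)$, and

$$B\le\bar\psi(\delta/c)+\frac WN\,\bar\psi(\delta^{-N}/c).$$

Let $N\to\infty$ and then $\delta\to0$. ∎

## B Proofs for Section 5

### B.1 Relations between Cyclic Sums and Growth Rates

In this subsection $w$ need not be nonincreasing. It is enough that it has finite mean and that its support is $\{1,\dots,L\}$ or all positive integers. Put $\bar w_j=\sum_{i\ge j}w_i$, and put $h_j=\bar w_j/w_j$ on the support. Then $\mathbb Eh_J=\mu$.

For a positive sequence $a$, let $Z_0=1$ and

$$Z_n(a)=a_n\sum_{j=1}^nw_jZ_{n-j}(a)=\sum_{l\ge1}\ \sum_{0=t_0<\dots<t_l=n}\ \prod_{i=1}^lw_{t_i-t_{i-1}}a_{t_i}. \tag{8}$$

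If $a$ has period $N$, then $Z_{(k+l)N}\ge Z_{kN}Z_{lN}$ and $0<Z_n\le\max(1,\max a)^n$. Fekete's lemma gives a finite limit

$$\Lambda(a)=\lim_{k\to\infty}\frac{\log Z_{kN}(a)}{kN}.$$

By (8) and Hölder's inequality, $\Lambda$ is convex in $\log a$, as in Kingman (1961).

Write $\lambda(c)$ for the growth rate of the constant sequence $c$. For that sequence, $\sum_{n\ge0}Z_ne^{vn}=\sum_{l\ge0}(c\phi(v))^l$. Applying this identity at all $v'<v$ and using monotone convergence gives

$$\lambda(c)\le-v\iff c\,\phi(v)\le1. \tag{9}$$

Taking $v=-\lambda(c)$ and applying Jensen's inequality gives $\lambda(c)\ge(\log c)/\mu$.

The substitution $v=p(1-c^{1/p})/\mu$ maps $c\in(0,\infty)$ onto $v<p/\mu$. By (9), condition (4) is therefore equivalent to

$$c^{1/p}\ge1+\frac\mu p\lambda(c)\qquad\text{for all }c>0. \tag{10}$$

**Lemma B.1 (Growth Representation).**

1. *If $x$ is positive and periodic and $a_n=\rho_n^p$, then $\Lambda(a)\ge0$.*
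2. *If $0<t<1$ and $t\lambda(c_1)+(1-t)\lambda(c_2)>0$, then $B_p(w)\le tc_1^{1/p}+(1-t)c_2^{1/p}$.*

*Proof.* For $a$ of period $N$, define a matrix on $\mathbb Z/N\mathbb Z$ by $(Ay)_n=a_n\sum_jw_jy_{n-j}$. It is irreducible because $w_1>0$. Equation (8) gives $\sum_{k\ge0}Z_{kN}=\sum_{l\ge0}(A^l)_{00}$. By Perron–Frobenius theory, this series diverges exactly when the spectral radius $\varrho$ of $A$ is at least one.

In part 1, $y=x^p$ is positive and satisfies $Ay=y$. Thus $\varrho=1$, the series diverges, and $\Lambda(a)\ge0$.

In part 2, let one period of $a$ consist of $N_1=\lfloor tN\rfloor$ entries $c_1$ followed by $N-N_1$ entries $c_2$. For large $N$,

$$Z_N(a)\ge Z_{N_1}(c_1)Z_{N-N_1}(c_2)\ge1.$$

The series then diverges, so $\varrho\ge1$. If $y$ is the positive eigenvector, then $x=y^{1/p}$ has $\rho_n=(a_n/\varrho)^{1/p}\le a_n^{1/p}$. Let $N\to\infty$. ∎

The next lemma uses a general relative entropy in the sense of Michel et al. (2005).

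**Lemma B.2 (One-Step Bound).** *Let $y\ge0$ be bounded on the nonpositive integers and satisfy $y_n=a_n\mathbb Ey_{n-J}$ for $n\ge1$. Put $V_n=\sum_j\bar w_jy_{n-j}^{3/2}$. Suppose that $1+\kappa_nh_j>0$ on the support and*

$$\mathbb E(1+\kappa_nh_J)^{-2}\le a_n^{-3}. \tag{11}$$

*Then $V_{n+1}\le(1+\kappa_n)V_n$. If these conditions hold for all $n$, with $a$ and $\kappa$ periodic, then $\Lambda(a)\le\frac23\langle\kappa_n\rangle$.*

*Proof.* Hölder's inequality gives

$$\mathbb Ey_{n-J}\le\big(\mathbb E[(1+\kappa_nh_J)y_{n-J}^{3/2}]\big)^{2/3}\big(\mathbb E(1+\kappa_nh_J)^{-2}\big)^{1/3}.$$

With (11), this yields $y_n^{3/2}\le\mathbb Ey_{n-J}^{3/2}+\kappa_nV_n$. The first claim follows because $V_{n+1}-V_n=y_n^{3/2}-\mathbb Ey_{n-J}^{3/2}$.

For the second claim, take $y=Z$, extended by zero to negative indices. Then $V_1=1$ and $Z_n^{3/2}\le V_{n+1}\le\exp\sum_{i=1}^n\kappa_i$. ∎

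### B.2 Proof of Theorem 5.1: Upper Bound and Equality

**Step 1: Safety implies (4).** Suppose $B_p(w)=1$. Fix $c>0$ and $\ell<\lambda(c)$. Put $c_1=c$ and $c_2=\exp(-\mu t\ell/(1-t))$. Since $\lambda(c_2)\ge(\log c_2)/\mu$, part 2 of Lemma B.1 applies and gives

$$1\le tc^{1/p}+(1-t)c_2^{1/p}=1+t\big(c^{1/p}-1-\mu\ell/p\big)+O(t^2).$$

Let $t\downarrow0$ and then $\ell\uparrow\lambda(c)$. This proves (10), so $p^\star\le\sigma$.

**Step 2: Positive correlations.** Now let $w$ be log-convex. Positive association of such renewal processes goes back to Burton & Waymire (1986); we verify the form we need. Normalizing the terms of (8) gives a strictly positive probability measure $P$ on the sets $S\subseteq\{1,\dots,n-1\}$ of interior points. By the FKG inequality (Fortuin et al., 1971), increasing functions are nonnegatively correlated under such a measure if

$$P(S\cup\{i,j\})P(S)\ge P(S\cup\{i\})P(S\cup\{j\})\qquad\text{for all }S\text{ and distinct }i,j\notin S.$$

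If a point of $S$ separates $i$ and $j$, equality holds. Otherwise $i$ and $j$ cut one gap into lengths $d_1,d_2,d_3$. The condition becomes $w_{d_2}w_{d_1+d_2+d_3}\ge w_{d_1+d_2}w_{d_2+d_3}$, which follows from log-convexity.

The mixed second derivatives of $F(b_1,\dots,b_n)=\log Z_n(e^b)$ are covariances of the indicators of visited points. They are therefore nonnegative.

**Step 3: Rearrangement.** Lorentz's (1953) inequality states that if $F$ has nonnegative mixed second derivatives and $X_1,\dots,X_n$ share a finitely supported law, then

$$\mathbb EF(X_1,\dots,X_n)\le\mathbb EF(X_1,\dots,X_1).$$

Let $x$ have period $N$ and put $a=\rho^p$. Take $X_i=\log a_{i+U}$, where $U$ is uniform on $\mathbb Z/N\mathbb Z$. Divide by $n=kN$ and let $k\to\infty$. Part 1 of Lemma B.1 applies to every shift of $a$, so

$$0\le\mathbb E\Lambda(a_{\cdot+U})\le\langle\lambda(a_n)\rangle.$$

If (4) holds, averaging (10) at $c=a_n$ gives $\langle\rho_n\rangle\ge1$. Hence $p^\star\ge\sigma$. ∎

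### B.3 Proof of Theorem 5.1: Lower Bound

Suppose (4) holds with shape $\varsigma\in(0,1]$. We show that order $\varsigma/171$ is safe. We bound the growth rate separately for $a\ge1$ and for $a\le1$, and then combine the bounds by convexity.

**Step 1: Comparing $h_J$ with $J$.** Since $w$ is nonincreasing, we can generate $J$ by drawing $L$ with probability $L(w_L-w_{L+1})$ and then drawing $J$ uniformly from $\{1,\dots,L\}$. The reflection $J'=L+1-J$ also has law $w$, and

$$\mathbb E[J'\mid J=j]=\frac1{w_j}\sum_{L\ge j}(w_L-w_{L+1})(L+1-j)=h_j.$$

Let $\Gamma$ be independent of $J$, with density $ue^{-u}$ on $u>0$. For $\kappa\ge0$, put $\zeta=\kappa\mu/\varsigma$. Conditional Jensen, condition (4), and $\varsigma\le1$ give

$$\mathbb E(1+\kappa h_J)^{-2}\le\mathbb E(1+\kappa J)^{-2}=\mathbb E\phi(-\kappa\Gamma)\le\mathbb E(1+\zeta\Gamma)^{-\varsigma}\le\big(\mathbb E(1+\zeta\Gamma)^{-1}\big)^{\varsigma}.$$

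**Step 2: The case $a\ge1$.** We claim that $\mathbb E(1+\zeta\Gamma)^{-1}\le(1+6\zeta)^{-1/3}$.

Since $\mathbb E\Gamma=2$ and $\mathbb E\Gamma^2=6$, Cauchy–Schwarz gives $\mathbb E[\Gamma/(1+\zeta\Gamma)]\ge4/(2+6\zeta)$. Hence $\mathbb E(1+\zeta\Gamma)^{-1}\le(1+\zeta)/(1+3\zeta)$. This proves the claim for $\zeta\le1$, because then

$$(1+3\zeta)^3-(1+\zeta)^3(1+6\zeta)=6\zeta^2+8\zeta^3-6\zeta^4\ge0.$$

For $\zeta\ge1$, let $X$ be standard exponential. By Jensen, $\mathbb E(1+\zeta\Gamma)^{-1}=\mathbb E[X/(1+\zeta X)]\le1/(1+\zeta)$, and $(1+\zeta)^3\ge1+6\zeta$. The claim follows.

For $a\ge1$, condition (11) therefore holds with $\kappa_n=\frac{\varsigma}{6\mu}(a_n^{9/\varsigma}-1)$. Lemma B.2 gives

$$\Lambda(a)\le\frac{\langle a_n^{r_+}-1\rangle}{r_+\mu},\qquad r_+=9/\varsigma. \tag{12}$$

**Step 3: A lower bound for a renewal sequence.** Negative $\kappa$ requires bounded $h_j$, which $w$ may lack. We will construct an auxiliary memory with this property. Put

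$$\gamma=\frac{\varsigma}{4\mu},\qquad\theta=\frac1{\phi(\gamma)},\qquad f_j=\theta e^{\gamma j}w_j,\qquad D=\sum_jf_j\frac{e^{\gamma j}-1}{\gamma}=\theta\,\frac{\phi(2\gamma)-\phi(\gamma)}{\gamma}.$$

Then $f$ is a probability vector with mean at most $D$, so $D\ge1$. For $k\ge i$ we have $f_k\le f_ie^{\gamma(k-i)}$. The tails $\bar f_i=\sum_{l\ge i}f_l$ therefore satisfy

$$\bar f_i^{\,2}\le2\sum_{l\ge i}f_l\sum_{k=i}^lf_k\le2Df_i. \tag{13}$$

Let $u_j$ be the probability that a random walk from $0$ with step law $f$ visits $j$. We show that $u_j\ge1/(3D)$ for all $j$. Since $u_0=1$, it suffices to consider $j\ge1$ with $u_j=\min_{0\le i\le j}u_i$.

Put $e_i=u_{j-i}-u_j\ge0$ for $1\le i\le j$. Decomposing at the last visit before $j$ gives $u_j=\sum_{i=1}^jf_iu_{j-i}$ and $1=\sum_{i=1}^j\bar f_iu_{j-i}$. Consequently,

$$\sum_{i=1}^jf_ie_i=u_j\bar f_{j+1},\qquad1\le Du_j+\sum_{i=1}^j\bar f_ie_i.$$

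If $\bar f_{j+1}>0$, then (13) gives $\bar f_i\le2Df_i/\bar f_{j+1}$ for $i\le j$, so the last sum is at most $2Du_j$. If $\bar f_{j+1}=0$, every $f_ie_i$ vanishes, and by (13) so does the last sum. In both cases $1\le3Du_j$.

**Step 4: The auxiliary memory.** Define the geometric compound

$$\tilde w=\sum_{l\ge1}(1-\theta)\theta^{l-1}w^{*l},\qquad\text{so that}\qquad\tilde w_j=\frac{1-\theta}{\theta}e^{-\gamma j}u_j.$$

It has full support and mean $\tilde\mu=\mu/(1-\theta)$. Restarting the walk at its first visit to $[j,\infty)$ gives

$$\sum_{i\ge j}e^{-\gamma(i-j)}u_i\le\sum_{i\ge0}e^{-\gamma i}u_i=\frac1{1-\theta}.$$

By (4), $\phi(2\gamma)\le2^\varsigma\le1+\varsigma$. Also $\phi(\gamma)\ge1+\gamma\mu=1+\varsigma/4$. The tail-to-weight ratios of $\tilde w$ therefore satisfy

$$\tilde h_j\le\frac{3D}{1-\theta}=\frac3\gamma\cdot\frac{\phi(2\gamma)-\phi(\gamma)}{\phi(\gamma)-1}\le\frac9\gamma=\frac{36\mu}{\varsigma}=:H.$$

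**Step 5: The case $a\le1$.** Put $b=a^{1/(1-\theta)}$. By AM–GM, $a\le\theta+(1-\theta)b$. Use this bound at each interior point in (8), expand the product, and sum over the points that receive the factor $\theta$. Each remaining gap of length $j$ gets weight $\tilde w_j/(1-\theta)$. Using tildes for quantities defined from $\tilde w$, we obtain

$$Z_n(a)\le\frac{a_n}{(1-\theta)b_n}\tilde Z_n(b),\qquad\text{hence}\qquad\Lambda(a)\le\tilde\Lambda(b).$$

Put $d_n=1-b_n^{9H/(2\tilde\mu)}\in[0,1)$ and $\kappa_n=-d_n/(3H)$. Bound the convex function $h\mapsto(1+\kappa_nh)^{-2}$ by its chord on $[0,H]$. Since $i(i+1)/2\le3^{i-1}$ for $i\ge1$,

$$\begin{aligned}\mathbb E(1+\kappa_n\tilde h_{\tilde J})^{-2}&\le1+\frac{\tilde\mu}{H}\sum_{i\ge1}\frac{(i+1)d_n^i}{3^i}\le1+\frac{2\tilde\mu}{3H}\sum_{i\ge1}\frac{d_n^i}{i}\\&=1+3\log(1/b_n)\le b_n^{-3}.\end{aligned}$$

Lemma B.2, applied to $\tilde w$, now gives

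$$\Lambda(a)\le-\frac{2\langle d_n\rangle}{9H}=\frac{\langle a_n^{r_-}-1\rangle}{r_-\mu},\qquad r_-=\frac{9H}{2\mu}=162/\varsigma. \tag{14}$$

**Step 6: Combining the cases.** Let $r=r_-+r_+=171/\varsigma$, $p=1/r$, and $t=r_-/r$. For any positive periodic $x$, put $a=\rho^p$. Lemma B.1, convexity of $\Lambda$, and bounds (12) and (14) give

$$\begin{aligned}0\le\Lambda(a)&\le t\,\Lambda\big(\min(a,1)^{1/t}\big)+(1-t)\,\Lambda\big(\max(a,1)^{1/(1-t)}\big)\\&\le\frac{\langle\min(a_n,1)^r+\max(a_n,1)^r-2\rangle}{r\mu}=\frac{\langle\rho_n\rangle-1}{r\mu}.\end{aligned}$$

Thus order $\varsigma/171$ is safe. Let $\varsigma\uparrow\min\{1,\sigma(w)\}$. The case $\sigma(w)=0$ is trivial. ∎

### B.4 Proof of Corollary 5.2

**Step 1: Exponential tails.** Suppose $\phi$ is finite near zero. Choose $C,v_1>0$ such that $\log\phi(v)\le v\mu+Cv^2$ for $|v|\le v_1$, and shrink $v_1$ so that $v_1\le\mu/(4C)$. Put $p=v_1/\mu$. As $\mu\ge1$, we have $p\le v_1\mu$.

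For $c<1$, we have $-\log(1-c)\ge c+c^2/(2+2|c|)$. Hence, for $-v_1\le v<p/\mu$,

$$-p\log(1-v\mu/p)\ge v\mu+\frac{v^2\mu^2}{2(p+|v|\mu)}\ge v\mu+Cv^2\ge\log\phi(v).$$

For $v<-v_1$, the inequalities $\log(1+d)\le\sqrt d$ and $J\ge1$ give

$$-p\log(1-v\mu/p)\ge-\sqrt{v_1|v|}\ge v\ge\log\phi(v).$$

Thus $\sigma>0$, and Theorem 5.1 gives $p^\star>0$.

**Step 2: Heavier tails.** If $\phi(v)=\infty$ for all $v>0$, then (9) gives $\lambda(c)\ge0$ for every $c>0$. Also $\lambda(2)>0$. Lemma B.1 yields $B_p\le tc^{1/p}+(1-t)2^{1/p}$. Let $c\to0$ and $t\to1$.

**Step 3: Exponential memory.** Here $\mu=1/(1-\beta)$, and (9) gives $\lambda(c)=\log(\beta+(1-\beta)c)$. Condition (10) says that

$$E_p(\rho)=\log(\beta+(1-\beta)\rho^p)$$

lies below its tangent $p(1-\beta)(\rho-1)$. Letting $\rho\to0$ shows that $p\le p_0:=\log(1/\beta)/(1-\beta)$ is necessary.

Take $p=p_0$, which lies in $(1,1/\beta)$. The sign of $E_p''(\rho)$ is that of $(p-1)\beta-(1-\beta)\rho^p$. Thus $E_p$ is convex up to some $\rho_0<1$ and concave afterwards. The tangent at $1$ dominates $E_p$ on $[\rho_0,\infty)$ and equals it at $0$, so it also dominates on $[0,\rho_0]$. Hence $\sigma=p_0$. The memory is log-convex, so $p^\star=p_0$. ∎

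**The root-mean-square entry of Table 1.** Let $\beta=0.99$ and $L=\max_{\rho>0}(E_2(\rho)-\log\beta)/\rho$. The maximum is attained at $\rho_*\approx19.7$. Since $E_2(\rho_n)=2\log(M_{n+1}/M_n)$ has period average zero, $B_2\ge\log(1/\beta)/L$. Lemma B.1 gives the reverse inequality, with $c_1\downarrow0$, $c_2=\rho_*^2$, and $1-t=\log(1/\beta)/(L\rho_*)$. Thus $B_2=\log(1/\beta)/L\approx0.124$.

### B.5 Proof of Theorem 5.3

**Step 1: The product inequality.** Apply Lemma B.2 to $y=x^{1/3}$, so that $a_n^3=\rho_n$. The variable $h_J=W+1-J$ is uniform on $\{1,\dots,W\}$. Take $\kappa=(\rho_n-1)/(W+1)$, which exceeds $-1/(W+1)$. All factors below are positive, and the second sum telescopes:

$$\begin{aligned}\frac1W\sum_{h=1}^W\frac1{(1+\kappa h)^2}&\le\frac1W\sum_{h=1}^W\frac1{(1+\kappa(h-\frac12))(1+\kappa(h+\frac12))}\\&=\frac1{(1+\frac\kappa2)(1+\kappa(W+\frac12))}\le\frac1{1+(W+1)\kappa}=\frac1{\rho_n}.\end{aligned}$$

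Hence, for every positive sequence that is bounded on the nonpositive integers,

$$\frac{V_{n+1}}{V_n}\le\frac{W+\rho_n}{W+1},\qquad V_n=\sum_{j=1}^W\frac{W+1-j}{W}\sqrt{x_{n-j}}. \tag{15}$$

Multiplying over a period gives (5). AM–GM then gives $\langle\rho_n\rangle\ge1$.

**Step 2: The upper bound.** We use a second variation, as Sheremet (2026) does for $p=1$. Put $\Omega=7\pi/3$, $x_n^p=\exp(\delta\cos(n\Omega/W))$, and $\chi=\mathbb Ee^{-iJ\Omega/W}$. The sequence has period $6W$, and Taylor expansion gives

$$\langle\rho_n\rangle=1+\frac{\delta^2}{4p}\Big(\frac{|1-\chi|^2}{p}-(1-|\chi|^2)\Big)+O(\delta^3).$$

Thus $p^\star\le|1-\chi|^2/(1-|\chi|^2)$ for $W\ge2$. As $W\to\infty$, we have $\chi\to(1-e^{-i\Omega})/(i\Omega)$, so this bound tends to

$$\frac{\Omega^2-\sqrt3\,\Omega+1}{\Omega^2-1}<0.798.$$

**Step 3: The gamma shape.** Adding independent uniform noise on $[-\frac12,\frac12]$ to $J$ and dilating about the mean gives the uniform law on $[0,2\mu]$. Both operations increase expectations of convex functions. So does replacing this uniform law by the exponential law of mean $\mu$, since their distribution functions cross once and the exponential has the heavier tail. Applying this to $e^{vJ}$ gives (4) with $p=1$. ∎

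### B.6 Proof of Theorem 5.4

**Step 1: Boundedness.** Let the scores lie in $[0,R]$. If $\hat q_t<-\eta'$, the round is a miss and $\hat q_t$ increases. Hence $\hat q_t\ge-\eta'-\eta$ always, and all $x_n$ lie in a compact interval $[\varepsilon,X]$. The ratios $\rho_n$ and the steps in (3) are therefore bounded. If $\hat q_t\ge R+\eta'$, the round is covered, so $\hat q_t$ is bounded above as well.

**Step 2: Closing the cycle.** Extend $x_1,\dots,x_N$ periodically to all integers, and let $M_n'$ be the resulting statistic. For an order statistic, $M_n'=M_n$ when $W<n\le N$. For a power mean, $|M_n'^{\,p}-M_n^p|\le X^p\bar w_n$ for $1\le n\le N$, and $\bar w_n\to0$. Uniform continuity on compact sets and definition (2) give

$$\sum_{n=1}^N\psi(\rho_n)\ge BN-o(N).$$

**Step 3: The lower bound.** Let $N_T$ be the number of misses up to round $T$. Summing (3), as in the standard analysis of quantile tracking, and using $c_t\le1$ gives

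$$(1-\alpha)gN_T-\alpha(T-N_T)\le o(T).$$

Thus $\limsup N_T/T\le\alpha/(\alpha+(1-\alpha)g)$, which is the lower bound in (6).

**Step 4: Attainment.** Choose a positive periodic sequence $\xi$ whose average feedback $B'$ is close to $B$. Ratios are scale invariant, so we may assume $\min\xi\ge\max(\varepsilon,\eta')$. If $n-1$ misses have occurred before round $t$, set

$$s_t=\begin{cases}q_t-\eta,&\hat q_t\ge\eta+\eta',\\q_t+\xi_n,&\text{otherwise}.\end{cases}$$

Then $\hat q_t\ge0$ throughout. Upward steps are bounded and occur only when $\hat q_t<\eta+\eta'$. The scores are therefore nonnegative and bounded.

Steps in either direction are bounded away from zero, so both kinds of round occur infinitely often. All covered residuals equal $-\eta$, so eventually $c_t=1$. By the comparison in Step 2, the average feedback tends to $B'$. Summing (3) shows that $\hat C_T$ tends to (6) with $B'$ in place of $B$. Let $B'\to B$. ∎

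### B.7 Proof of Corollary 5.5

For the exponential memory, $M_{n+1}/M_n=1+(\rho_n-1)/\mu$, with $M_1=x_0$ and $M_n\ge\varepsilon$. For the sliding window, (15) holds with $V_1=\mu\sqrt{x_0}$, $V_n\ge\mu\sqrt\varepsilon$, and $W+1=2\mu$. In both cases, summing (7) gives, for every $k\ge0$,

$$\sum_{n=1}^k\big[\tau+(1-\tau)\psi(\rho_n)\big]\ge k-\mu\log(x_0/\varepsilon).$$

The claim is trivial if $N_T=0$. Otherwise let $t$ be the last miss up to round $T$. Then $\hat q_t<R+\eta'$. Since $\hat q_1\ge0$, summing (3) over the rounds before $t$ gives

$$(1-\alpha)\big(N_T-1-\mu\log(x_0/\varepsilon)\big)-\alpha(T-N_T)\le\frac{R+\eta'}{\eta}.$$

Hence $N_T\le\alpha T+1+(R+\eta')/\eta+\mu\log(x_0/\varepsilon)$, which is the stated bound. ∎
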